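# A Winner-Take-All network with O(n^{3/2}) neurons for the traveling salesman problem, with matching lower bounds in three models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Networks with a quadratic energy have traditionally represented an $n$-city traveling salesman problem (TSP) by about $n^2$ neurons. In this paper, a Winner-Take-All network with $(2+o(1))n^{3/2}$ neurons is constructed. Every stable state represents a valid tour and has the tour length as its energy. Every tour is represented, and a stable state is reached in one suitably ordered iteration. The order $n^{3/2}$ is proved optimal in three models.

1. If the code of the tours is fixed before the instance is seen, then $N\ge 8\lceil\sqrt n\rceil$ binary or analogue neurons, with arbitrary weights, can account for at best a $\Theta(\min\{1,N/n^{3/2}\})$ fraction of the expected variance of the tour length. This holds for i.i.d. distances and for i.i.d. Euclidean cities with finite second moments.
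2. If the weights are polynomials of degree at most $2^n$ in the distances, and the finite state set and the decoding rule are fixed, then $\Omega(n^{3/2})$ neurons are needed merely to make the ground states decode to shortest tours.
3. For almost every planar instance, any quadratic energy on binary neurons that takes every tour length exactly as a value needs $\Omega(n^{3/2})$ neurons.

*Keywords:* Winner-Take-All; Hopfield network; Traveling salesman problem; QUBO; Lower bound

## 1. Introduction

A network can minimize a function only after the function has been written into its energy, and the number of neurons this takes determines which instances fit on a given machine. The usual test case is the traveling salesman problem (TSP), which asks for a shortest closed tour through $n$ cities with given distances $d_{xy}$. The distances may be asymmetric (ATSP), symmetric (STSP) or Euclidean (ETSP).

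Hopfield and Tank [10] assigned one neuron to each pair of a city and a position. Their $n\times n$ grid is also the standard formulation for Ising machines and for quadratic unconstrained binary optimization (QUBO) [11]. Xu, Jin, Leung, Leung and Wong [18] enforced part of its constraints by the Winner-Take-All (WTA) mechanism. They proved that, for a large enough penalty, the stable states are exactly the valid tours and one of them is reached within one iteration [18, Theorem 5]. They also left a design freedom unexplored: a competing group of neurons need not be a row or a column of the grid. We ask how few neurons a network with these properties can have.

Several authors have tried to reduce the size of the grid. The domain-wall encoding uses $n(n-1)$ variables. Berwald, Chancellor and Dridi [3] showed by counting parameters that it is optimal when arbitrary pairwise interactions between discrete variables must be realized. The TSP has only about $n^2$ parameters, however, so for the TSP itself counting parameters gives only $\Omega(n)$ neurons, and counting tours gives $\Omega(n\log n)$. Glos, Krawiec and Zimborás [8] attain $n\lceil\log_2n\rceil$ variables by giving up the quadratic energy, and a recent comparison still presents this as the alternative to quadratic size [16]. The closest construction is that of Friedl, Gegő, Kabódi and Nemkin [7], who encode permutation constraints with $O(n\log^2n)$ variables by sorting and switching networks. For Hamiltonian cycles in a graph with $m$ arcs they use $O(m\log^2n)$ variables, which exceeds the grid on dense graphs. We know of no earlier quadratic formulation of the general TSP with $o(n^2)$ variables, and of no lower bound beyond the two counts above.

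In this paper we construct a network with $(2+o(1))n^{3/2}$ neurons and no invalid stable states (Theorem 1). We then prove that the image of a quadratic map in $o(n^{3/2})$ variables is nearly orthogonal to most tours (Theorem 2 and Lemma 3). This estimate and the lemma behind it give matching lower bounds in three models:

- a fixed code, arbitrary weights, and only a constant correlation between energy and length on random instances (Theorem 3);
- a fixed finite state set and decoding rule, weights of degree at most $2^n$ in the distances, and only the ground states required to be correct (Theorem 4);
- one generic planar instance, binary neurons, arbitrary code and weights, and exact tour lengths (Theorem 5).

Some of the ingredients are known. Storing a table in the couplings between two sets of square-root size is the idea behind the quadratization bounds of Anthony, Boros, Crama and Gruber [1]. Switching networks go back to Beneš [2] and Waksman [17], and are used in quadratic penalties in [7]. Decreasing weights are a standard way to make a symmetric network compute in one direction [12]. The lower bounds start from the method of Shoup and Smolensky [15], developed by Raz [13], of counting the dimension spanned by products of coordinates. We turn that method into a bound on angles, which is what allows errors in Theorem 3.

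Section 2 describes the network, Section 3 develops the theory, and Section 4 derives the lower bounds for the TSP.

## 2. A compact WTA-type network

### 2.1. WTA-type networks

**Definition 1.** A *WTA-type network* consists of $N$ neurons partitioned into groups, a threshold vector $T$, and a symmetric weight matrix $W$ that vanishes inside each group. A *state* is a vector $V\in\{0,1\}^N$ with exactly one 1, the *winner*, in each group. Its energy is
$$E(V)=-\tfrac12V^{\mathsf T}WV+T^{\mathsf T}V. \tag{1}$$
When a group is updated, a neuron of largest activation $u=WV-T$ in that group becomes the winner, the old winner having priority in a tie. An *iteration* updates every group once, sequentially.

This is the sequential model of [18], with groups allowed to have different sizes. Replacing a winner $i$ by $j$ changes the energy by $u_i-u_j$. An update therefore minimizes $E$ over one group, and the stable states are exactly the states that no change of a single winner improves. In the terminology of [18], the network is complete. A global minimizer of the energy is called a *ground state*.

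A cost that depends on the winners of two groups can be written into $W$, and a cost that depends on one winner can be written into $T$. We shall specify the network by listing such costs.

### 2.2. Generating tours by switches

Consider $n$ wires $0,\dots,n-1$. A *switch* on two wires exchanges their contents if its control bit is 1, and otherwise does nothing. A *layer* is a possibly empty set of disjoint switches. The following fact is classical [2,17]. We include the proof to cover every $n$.

**Lemma 1.** *There is a sequence of $h=2\lceil\log_2n\rceil$ layers that realizes every permutation of the contents under some setting of the control bits.*

**Proof.** The case $n=1$ is trivial. For $n\ge2$, let the first and the last layer consist of all switches $\{2i,2i+1\}$. Between them place the recursively constructed networks on the even wires and on the odd wires.

Given a permutation, join two items if they start at the same switch of the first layer, and also if they must end at the same switch of the last layer. The resulting multigraph is a union of two matchings. Its components are even cycles, together with one path if $n$ is odd. This path has an odd number of vertices, and its ends are the items that start and finish on the even wire $n-1$.

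We can therefore color the items properly with the colors "even" and "odd", giving both ends of the path the color "even". Send each item through the subnetwork of its color. By induction it can be delivered to the required switch, or unswitched wire, of the last layer. □

Put the city $x$ on wire $x$, and perform three steps.

1. Apply the layers $1,\dots,h$.
2. Let each wire $i$ take over the content of wire $\rho(i)=i+1 \bmod n$.
3. Apply the layers $h,\dots,1$, with the same control bits as before.

We call the $2h$ applications of a layer the *stages*. If $\pi(i)$ is the content of wire $i$ after step 1, then the final content of wire $x$ is
$$\sigma(x)=\pi\rho\pi^{-1}(x). \tag{2}$$
Hence $\sigma$ is an $n$-cycle for every setting of the control bits, and by Lemma 1 every $n$-cycle occurs. We read $\sigma(x)$ as the successor of $x$ on the tour.

### 2.3. The network $\mathcal N^*$

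Let $n\ge3$, $q=\lceil\sqrt n\rceil$ and $b=\lceil\log_2q\rceil$. A city $y=qy'+y''$, with $0\le y',y''<q$, is carried on a wire as the $2b$ binary digits of $y'$ and $y''$. Assume $0\le d_{xy}<A$, and put
$$A_j=(2h+2-j)A,\qquad j=1,\dots,2h+1.$$
The network $\mathcal N^*$ has three kinds of groups.

**(A) Control groups.** Each switch of Lemma 1 has a group of two neurons, named 0 and 1.

**(B) Gate groups.** For each stage, each switch of that stage and each of the $2b$ bit positions, there is a group of eight neurons named $(s,\alpha,\alpha')\in\{0,1\}^3$. The three bits of the winner are the *entries* of the gate. Its two *outputs* are $(\alpha,\alpha')$ if $s=0$ and $(\alpha',\alpha)$ if $s=1$.

Each entry has a *source*. The source of the control entry $s$ is the winner of the control group of the switch. The sources of the data entries $\alpha,\alpha'$ are the two bits arriving at the switch in this position. Each of these is an output of an earlier gate or a constant initial bit.

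**(C) Digit groups.** Each city $x$ has two groups of $q$ neurons named $0,\dots,q-1$, with winners $X_x$ and $Y_x$. Their entries are the binary digits of $X_x$ and $Y_x$, and their sources are the corresponding final bits on wire $x$.

Thus each gate output is the source of exactly one entry, which belongs to a later stage or to a digit group. An entry that differs from its source incurs a penalty:

- $2A_1$ for a control entry;
- $A_j$ for a data entry in stage $j$;
- $A_{2h+1}=A$ for an entry of a digit group.

With the convention that $d_{xy}=0$ when $y=x$ or $y\ge n$, the energy is
$$E(V)=(\text{sum of the penalties})+\sum_{x=0}^{n-1}d_{x,\,qX_x+Y_x}. \tag{3}$$
Each term depends on at most two winners, so (3) has the form (1).

## 3. Theory

### 3.1. Feasibility, reliability and iteration bounds

Call a state *consistent* if it incurs no penalty.

**Theorem 1.** *For every ATSP with distances in $[0,A)$, the network $\mathcal N^*$ has the following properties.*

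(i) *It has $2n^{3/2}+O(n\log^2n)$ neurons and at most $n^2+O(n^{3/2}\log n)$ connections. Its weights and thresholds are affine in the distances and have magnitude $O(A\log n)$.*

(ii) *The stable states are exactly the consistent states. Each represents a tour and has the length of that tour as its energy, and every tour is represented. In particular, the ground states represent exactly the shortest tours.*

(iii) *From any state, the network becomes stable after one iteration in the order: control groups, gates by increasing stage, digit groups. With arbitrary orders, $4\lceil\log_2n\rceil+2$ iterations suffice.*

**Proof.** (i) There are at most $nh/2$ switches, so the number of neurons is at most
$$2nq+nh+16bnh. \tag{4}$$
The distances occupy $n(n-1)$ connections. Each of the $2nb$ digit entries needs at most $8q$ connections, and each of the $O(nbh)$ gate entries needs at most 64. A weight is either minus a distance or minus a sum of at most two penalties. A threshold is at most $\max\{2A_1,bA\}$.

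We next establish three facts about updates.

(a) *An update of a gate makes its three entries equal to their sources.* Let the gate be in stage $j$, and consider any choice of winner with a wrong entry. Correcting a wrong data entry saves $A_j$. It changes exactly one output, which costs at most $A_{j+1}<A_j$. Correcting a wrong control entry saves $2A_1$. It changes at most two outputs, which costs at most $2A_{j+1}<2A_1$. So the neuron that agrees with all three sources is the unique minimizer.

(b) *If the sources of a digit group spell a number below $q$, an update selects that number.* Any other choice incurs a penalty of at least $A$, and lowers the single distance term involved by less than $A$.

(c) *A control group can change only at its first update.* Its contribution to (3) is $2A_1$ times the number of its gates that disagree with it. After an update, at most half of its gates disagree. By (a), this number cannot grow while the control bit is unchanged. Since the old winner is kept in a tie, the bit never changes again.

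(ii) In a stable state all gates agree with their sources, by (a). The gates therefore carry out the procedure of Section 2.2, and the final bits on wire $x$ spell $\sigma(x)$. By (b), $qX_x+Y_x=\sigma(x)$. So the state is consistent, and its energy is $\sum_xd_{x,\sigma(x)}$.

Conversely, in a consistent state no gate or digit group changes, by (a) and (b), and changing a control bit would increase the energy. Every setting of the control bits extends to a consistent state, so by (2) every tour occurs. Finally, every ground state is stable.

(iii) In the stated order, the sources of each gate or digit group have their final values when the group is updated. So (a) and (b) give a consistent state.

With arbitrary orders, the control bits are fixed after the first iteration, by (c). By induction and (a), the gates of stages $1,\dots,j$ are correct after iteration $j+1$ and remain so. The digit groups are correct after iteration $2h+2$. □

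**Remark 1.** The WTA mechanism is not needed if only ground states matter. All coefficients of (3), as a polynomial in the neuron states, are nonnegative. Add $nA(\sum_{i\in G}v_i-1)^2$ for each group $G$. A binary vector that violates a group constraint then has energy at least $nA$, which exceeds every tour length. This gives an ordinary Hopfield or QUBO formulation with the same neurons and $O(n^2)$ connections.

### 3.2. What a quadratic map can reach

Throughout, "quadratic" means of degree at most two. Let $U$ be a finite set, and let $\chi_S\in\{0,1\}^U$ be the indicator vector of $S\subseteq U$. Norms of vectors in $\mathbb R^U$ are Euclidean. We use the following notion from probabilistic combinatorics [6].

**Definition 2.** A nonempty family $\mathcal F$ of subsets of $U$ is *$p$-spread* if every $J\subseteq U$ is contained in at most $p^{|J|}|\mathcal F|$ of its members.

**Lemma 2.** *Let $\mathcal F$ be $p$-spread, let $Q:\mathbb R^N\to\mathbb R^U$ be quadratic, let $t\ge1$ be an integer, and let $\lambda>0$. Let $\beta$ be the fraction of sets $S\in\mathcal F$ for which some $V$ with $Q(V)\ne0$ satisfies*
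$$Q_e(V)^2\ge\lambda\|Q(V)\|^2\quad\text{for at least $t$ elements } e\in S.$$
*Then*
$$\beta\le\binom{N+2t}{2t}\frac{p^t}{\lambda^t\,t!}\le\left(\frac{6p(N+2t)^2}{\lambda t^3}\right)^t. \tag{5}$$

**Proof.** Let $\mathcal G$ be the family of these sets, which we may assume nonempty. For each $S\in\mathcal G$ choose a witness $V_S$ and a set $J_S\subseteq S$ of $t$ such elements. Put $a_S=Q(V_S)/\|Q(V_S)\|$. Define a square matrix indexed by $\mathcal G$ by
$$B_{S,S'}=\varepsilon_{S'}\prod_{e\in J_{S'}}a_{S,e},$$
where the signs $\varepsilon_{S'}$ make the diagonal positive. Then
$$\operatorname{tr}B\ge|\mathcal G|\lambda^{t/2}.$$

After row $S$ is multiplied by $\|Q(V_S)\|^t$, each column lists the values at the points $V_S$ of a polynomial of degree at most $2t$ in $N$ variables. Hence
$$\operatorname{rank}B\le\binom{N+2t}{2t}.$$

A given $t$-element set $J$ equals $J_{S'}$ for at most $p^t|\mathcal F|$ sets $S'$. Since $a_S$ is a unit vector,
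$$\sum_{S'}B_{S,S'}^2\le p^t|\mathcal F|\sum_{|J|=t}\prod_{e\in J}a_{S,e}^2\le\frac{p^t|\mathcal F|}{t!}.$$

If $P$ is the orthogonal projection onto the column space of $B$, then $\operatorname{tr}B=\operatorname{tr}PB$. The Cauchy–Schwarz inequality gives the standard bound $(\operatorname{tr}B)^2\le\operatorname{rank}B\cdot\sum_{S,S'} B_{S,S'}^2$. Therefore
$$|\mathcal G|^2\lambda^t\le\binom{N+2t}{2t}\,|\mathcal G|\,\frac{p^t|\mathcal F|}{t!},$$
which is the first inequality in (5). The second follows from $\binom{N+2t}{2t}\le(\mathrm e(N+2t)/2t)^{2t}$, $t!\ge(t/\mathrm e)^t$ and $\mathrm e^3/4<6$. □

We now apply Lemma 2 for all $t$ simultaneously. Define
$$Z(S)=\sup_{V\in\mathbb R^N}\frac{\langle Q(V),\chi_S\rangle^2}{\|Q(V)\|^2},$$
where the quotient is taken to be 0 if $Q(V)=0$. Thus $Z(S)/|S|$ is the supremum of the squared cosines between $\chi_S$ and the vectors in the image of $Q$.

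**Theorem 2.** *Let $\mathcal F$ be a $p$-spread family of $k$-element sets, where $k\ge1$, and let $Q:\mathbb R^N\to\mathbb R^U$ be quadratic, where $N\ge1$. Then*
$$\frac1{|\mathcal F|}\sum_{S\in\mathcal F}Z(S)\le128\,(N\sqrt p+2)+392\,kp. \tag{6}$$

**Proof.** Put $\lambda_t=12p(N+2t)^2/t^3$. Call $S$ *$t$-exceptional* if it has the property in Lemma 2 with $\lambda=\lambda_t$. By (5), at most a $2^{-t}$ fraction of $\mathcal F$ is $t$-exceptional.

Let $\tau_0=\lceil N\sqrt p\rceil\ge1$. Let $\tau=\tau(S)$ be the least integer with $\tau\ge\tau_0$ such that $S$ is not $t$-exceptional for any $t>\tau$. For a uniformly random $S$ and $j\ge\tau_0$, we have $\Pr(\tau>j)\le2^{-j}$. So the mean of $\tau$ is at most $\tau_0+1\le N\sqrt p+2$.

Fix $S$ and a vector $V$ with $Q(V)\neq0$, and put $a=Q(V)/\|Q(V)\|$. Arrange the numbers $|a_e|$, $e\in S$, in decreasing order. The first $\min\{\tau,k\}$ of them sum to at most $\sqrt\tau$. For $t>\tau$, the $t$th is less than $\sqrt{\lambda_t}$. Hence
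$$\begin{aligned}|\langle a,\chi_S\rangle|&\le\sqrt\tau+\sqrt{12p}\sum_{\tau<t\le k}\left(Nt^{-3/2}+2t^{-1/2}\right)\\&\le\sqrt\tau+\sqrt{12p}\left(\frac{2N}{\sqrt\tau}+4\sqrt k\right)\le8\sqrt\tau+14\sqrt{kp},\end{aligned}$$
where the last step uses $N\sqrt p\le\tau$. Thus $Z(S)\le128\,\tau(S)+392\,kp$. Averaging over $S$ proves (6). □

**Remark 2.** The vector $V$ ranges over all of $\mathbb R^N$. Consequently, neither analogue neurons nor constraints enforced outside the energy, such as the WTA mechanism, can evade these bounds.

## 4. Application to the TSP and comparisons

From now on, $U$ is the set of arcs for the ATSP and the set of edges for the STSP. The family of tours is $\mathcal F$, and the length of a tour $S$ is $\ell_d(S)=\langle d,\chi_S\rangle$.

**Lemma 3.** *For $n\ge3$, the family of tours is $(9/n)$-spread in both cases.*

**Proof.** A set of $t\le n-1$ arcs lies in either 0 or $(n-1-t)!$ of the $(n-1)!$ directed tours. The geometric mean of the $t$ largest factors of $(n-1)!$ is at least $(n-1)/\mathrm e$. So the fraction is at most $(\mathrm e/(n-1))^t\le(4.5/n)^t$. For $t=n$ the fraction is at most $n/n!\le n(\mathrm e/n)^n\le(4.5/n)^n$, and for $t>n$ it is zero. For a set of $t$ edges, sum over its $2^t$ orientations. □

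For tours, (6) therefore gives
$$\frac1{|\mathcal F|}\sum_SZ(S)\le400\left(\frac N{\sqrt n}+10\right). \tag{7}$$

### 4.1. Fixed codes with arbitrary weights

A *code of length $N$* assigns a vector $V_S\in\mathbb R^N$ to each tour $S$, independently of the distances. This vector includes the states of any auxiliary neurons. Choosing one valid state for each tour gives a code, both in the Hopfield–Tank grid and in $\mathcal N^*$.

Once an instance $d$ is known, the weights may be chosen in any way. The smallest attainable error is
$$\operatorname{err}(d)=\min_{E\text{ quadratic}}\ \frac1{|\mathcal F|}\sum_S\big(\ell_d(S)-E(V_S)\big)^2.$$
The best constant energy has error $\operatorname{var}(d)$, the variance of the length of a uniformly random tour.

**Definition 3.** A random instance is *uncorrelated* if
$$d_{xy}=g_x+g_y+\xi_{xy},$$
where the $g_x$ are arbitrary random variables and $\mathbb E\,\xi_e\xi_f=\gamma^2\delta_{ef}$ for all $e,f\in U$, with $0<\gamma<\infty$. The *explained fraction* of a code is
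$$\eta=1-\frac{\mathbb E\operatorname{err}(d)}{\mathbb E\operatorname{var}(d)}.$$

I.i.d. distances of finite positive variance are uncorrelated, for example distances drawn uniformly from $\{1,2\}$. So is the ETSP on nonconstant i.i.d. points $z_x$ with finite second moment. Indeed, let $z,z'$ be further independent copies, and put
$$g_x=\mathbb E\big(\|z_x-z\|\mid z_x\big)-\tfrac12\,\mathbb E\|z-z'\|,$$
as in Hoeffding's decomposition [9]. Then $\xi_{xy}$ has conditional mean zero given either endpoint, so distinct edges give orthogonal variables. Also $\gamma>0$. Otherwise $d_{12}+d_{34}=d_{13}+d_{24}$ would hold almost surely, which fails when $z_1,z_2$ are near one point of the support and $z_3,z_4$ are near another.

**Theorem 3.** *Consider an uncorrelated random ATSP or STSP with $n\ge4$, and let $q=\lceil\sqrt n\rceil$.*

(i) *Every code of length $N$ has $\eta\le400\,(N/n^{3/2}+10/n)$.*

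(ii) *For $N\ge8q$, some binary code of length $N$ has $\eta\ge\frac14\min\{1,\lfloor N/2q\rfloor/n\}$.*

*Thus, for $N\ge8q$, the best explained fraction is $\Theta(\min\{1,N/n^{3/2}\})$.*

**Proof.** Give the real functions on $\mathcal F$ the mean-square norm, and write $\varphi_e(S)=\chi_S(e)$. Then $\ell_d=2\sum_xg_x+\sum_e\xi_e\varphi_e$. Each $\varphi_e$ has mean $n/|U|\le2/(n-1)$, so
$$\gamma^2(n-3)\le\mathbb E\operatorname{var}(d)=\gamma^2n\left(1-\frac n{|U|}\right)\le\gamma^2n. \tag{8}$$

(i) The functions $S\mapsto E(V_S)$, with $E$ quadratic, form a linear space that contains the constants and does not depend on $d$. Let $\Pi$ be the orthogonal projection onto this space. Choose quadratic polynomials $Q_e$ with $(\Pi\varphi_e)(S)=Q_e(V_S)$. Since $\operatorname{err}(d)=\|\sum_e\xi_e(I-\Pi)\varphi_e\|^2$, the orthogonality of the $\xi_e$ gives
$$\mathbb E\operatorname{err}(d)=\gamma^2\sum_e\|(I-\Pi)\varphi_e\|^2=\frac{\gamma^2}{|\mathcal F|}\sum_S\|\chi_S-Q(V_S)\|^2.$$
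The squared distance from $\chi_S$ to the span of $Q(V_S)$ is at least $n-Z(S)$. By (7),
$$\mathbb E\operatorname{err}(d)\ge\gamma^2\big(n-400(N/\sqrt n+10)\big).$$
Together with (8), this proves (i).

(ii) Let $m=\min\{n,\lfloor N/2q\rfloor\}\ge4$. Orient each tour if necessary, and encode the successors of the first $m$ cities by two digit groups each. As in (3), the function $2\sum_xg_x+\sum_{x<m}\xi_{x,\sigma(x)}$ is quadratic in this code. On each tour it differs from the length by a sum of $n-m$ distinct variables $\xi_e$. Hence $\mathbb E\operatorname{err}(d)\le\gamma^2(n-m)$, and (8) gives $\eta\ge(m-3)/(n-3)\ge m/(4n)$. □

**Remark 3.** With a fixed code of length $o(n^{3/2})$, the explained fraction tends to zero, however much computation is spent on the weights. With length $(2+o(1))n^{3/2}$ it equals 1, by Theorem 1. Since the distances may be drawn from $\{1,2\}$, this lower bound does not depend on high-precision inputs.

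### 4.2. Networks whose ground states are shortest tours

The next theorem allows the state that represents a tour to vary with the instance. It also assumes no relation between the value of the energy and the tour length. All instances in it satisfy the triangle inequality.

**Theorem 4.** *Let $n\ge4$ and $m=\lfloor n/2\rfloor$. Fix a finite state set $\Omega\subset\mathbb R^N$ and a decoding map from $\Omega$ to tours. Let $E_d$ be a quadratic energy whose coefficients are polynomials in $d$ of degree at most $r$, where $r\ge1$. Suppose that, for every STSP with distances in $(1,2)$, every minimizer of $E_d$ on $\Omega$ decodes to a shortest tour. Then*
$$N\ge\frac{m\sqrt n}{21\,(nr)^{1/m}}-m.$$
*In particular, $N=\Omega(n^{3/2})$ if $r\le2^n$.*

**Proof.** The ground states must change wherever the shortest tour changes. We extract a quadratic map from these changes in four steps.

*Step 1: a competitor for each tour.* Given a tour $S$, label $2m$ cities consecutively along it by the residues modulo $2m$. If $n$ is odd, let the unlabeled city lie between 0 and 1. Define two perfect matchings of the labeled cities:
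$$P=\{\{2i-1,2i\}:1\le i\le m\},\qquad P'=\{\{0,m\}\}\cup\{\{i,-i\}:1\le i<m\}.$$
Then $P\subset S$ and $P'\cap S=\emptyset$. The set $K=S\setminus P$ consists of $m$ paths, joining $2i$ to $2i+1$.

The set $S'=K\cup P'$ is a tour, which visits the labels in the order $0,1,-1,-2,2,3,-3,\dots,m$. Negating the labels fixes $P'$ and carries the pairs $\{2i,2i+1\}$ to $P$. Hence $P\cup P'$ is a single cycle of length $2m$.

Let $d^*$ be $5/4$ on $K$, $3/2$ on $P\cup P'$, and $7/4$ elsewhere. A shortest tour for $d^*$ contains $K$, and its other edges form a perfect matching of the cycle $P\cup P'$. So the shortest tours are exactly $S$ and $S'$. Put
$$z_S=\chi_P-\chi_{P'},\qquad L_S(d)=\langle z_S,d\rangle.$$
In a neighborhood of $d^*$, the unique shortest tour is $S$ where $L_S<0$, and it is $S'$ where $L_S>0$.

*Step 2: a factor of an energy difference.* Let $\Gamma(d)$ be the product of all the nonzero polynomials of the form $E_d(V)-E_d(V')$, with $V,V'\in\Omega$. Suppose that $\Gamma$ is nonzero at some point of the hyperplane $L_S=0$ in the above neighborhood. Near that point all energy differences have constant sign, so the ground states are the same on both sides of the hyperplane. This is impossible, because they decode to $S$ on one side and to $S'$ on the other.

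So $\Gamma$ vanishes on a relatively open part of the hyperplane, and $L_S$ divides $\Gamma$. Since $L_S$ is irreducible, there are $V_S,V'_S\in\Omega$ with
$$E_d(V_S)-E_d(V'_S)=L_S(d)^{k_S}\,f_S(d), \tag{9}$$
where $1\le k_S\le r$ and $L_S$ does not divide $f_S$.

*Step 3: one point on many hyperplanes.* Identity (9) holds on all of $\mathbb R^U$. Let $R=2mr$, and choose $c$ uniformly from $\{1,\dots,R\}^U$. The sums of $c$ over $P$ and over $P'$ are i.i.d. and take at most $mR$ values. Hence
$$\Pr(L_S(c)=0)\ge\frac1{mR}.$$

Solve $L_S=0$ for one coordinate and substitute the result into $f_S$. This gives a nonzero polynomial of degree at most $r$ in the other coordinates. By the Schwartz–Zippel lemma [14], it vanishes with probability at most $r/R$. Given the other coordinates, the eliminated one takes the required value with probability at most $1/R$. Therefore
$$\Pr\big(L_S(c)=0,\ f_S(c)\ne0\big)\ge\frac1{mR}-\frac r{R^2}=\frac1{4m^2r}.$$
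By averaging over $c$ and over the $r$ possible values of $k_S$, we can fix $c$ and $k$ such that at least an $(nr)^{-2}$ fraction of the tours satisfy
$$L_S(c)=0,\qquad f_S(c)\ne0,\qquad k_S=k. \tag{10}$$

*Step 4: the quadratic map.* Choose $y\in\mathbb R^U$ with $L_S(y)\ne0$ for every $S$. Let $\partial_y$ denote differentiation with respect to $d$ in the direction $y$, and define
$$Q(V,V')=\nabla_d\,\partial_y^{\,k-1}\big[E_d(V)-E_d(V')\big]\Big|_{d=c}.$$
This is a quadratic map from $\mathbb R^{2N}$ to $\mathbb R^U$. Modulo $L_S^2$, we have
$$\partial_y^{\,k-1}(L_S^kf_S)\equiv k!\,L_S(y)^{k-1}L_Sf_S.$$
Thus, for every tour satisfying (10),
$$Q(V_S,V'_S)=k!\,L_S(y)^{k-1}f_S(c)\,z_S,$$
which is a nonzero multiple of $z_S$. This vector has $2m$ nonzero coordinates of equal magnitude, and $m$ of them belong to $S$. Apply Lemma 2 with $2N$ variables, $t=m$, $\lambda=1/(2m)$ and $p=9/n$:
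$$(nr)^{-2}\le\left(\frac{432\,(N+m)^2}{nm^2}\right)^m.$$
Since $\sqrt{432}<21$, the theorem follows. □

**Remark 4.** Some restriction on how the weights are computed is necessary here. Without one, a designer could solve the instance first and store the answer in $O(n\log n)$ thresholds. The Hopfield–Tank network with fixed penalties has $r=1$, and so does $\mathcal N^*$.

### 4.3. A single Euclidean instance

If exact lengths are required, the code as well as the weights may be tailored to the instance.

**Theorem 5.** *For almost every placement of $n\ge3$ cities in the plane, the following holds. If $E$ is a real quadratic polynomial and every tour length is a value of $E$ on $\{0,1\}^N$, then $N\ge n^{3/2}/8-2n$.*

**Proof.** We first show that the distances are almost always linearly independent over $\mathbb Q$. A nontrivial rational combination of the functions $\|z_x-z_y\|$ is analytic on the connected set of placements of distinct points. It is not identically zero: if the edge $xy$ has a nonzero coefficient, the combination is not differentiable at a placement where $z_x=z_y$ is the only coincidence. Its zero set therefore has measure zero, and there are only countably many such combinations.

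For independent distances, there is a $\mathbb Q$-linear map $\Lambda:\mathbb R\to\mathbb Q^U$ that sends each $d_e$ to the $e$th unit vector. Apply $\Lambda$ to the coefficients of $E$ to obtain a quadratic map $Q$. For binary $V$ we have $Q(V)=\Lambda(E(V))$. Hence $E(V)=\ell_d(S)$ implies $Q(V)=\chi_S$.

Lemma 2 now applies with $t=n$, $\lambda=1/n$ and $\beta=1$. It gives $54(N+2n)^2\ge n^3$. □

### 4.4. Two tasks that need quadratically many neurons

As in [18, Theorem 5], every tour is stable in $\mathcal N^*$, including the long ones. The next theorem shows that a network of this size with affine weights cannot guarantee 2-optimality, that is, that no exchange of two edges shortens the tour. It also shows that the order $n^2$ of the grid is optimal among fixed codes for the quadratic assignment problem, whose cost is $\sum_{i\ne j}f_{ij}d_{\pi(i)\pi(j)}$.

**Theorem 6.** *Let $n\ge4$ and $m=\lfloor n/2\rfloor$.*

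(i) *Consider a WTA-type network with fixed groups and a fixed decoding map, whose weights and thresholds are affine in $d$. If every stable state decodes to a 2-optimal tour for every STSP with distances in $(1,2)$, then $N\ge\binom{n-2}2$.*

(ii) *Let $\pi\mapsto V_\pi\in\mathbb R^N$ be a fixed code of the permutations. If every quadratic assignment cost is exactly a quadratic function of $V_\pi$, then $N\ge nm/7-2m$.*

**Proof.** (i) Let all coordinates of $d^0$ equal $3/2$, and let $V$ be stable for $d^0$. Number the cities $1,\dots,n$ along its tour. The stability of $V$ is expressed by at most $N$ affine inequalities in $d$. Their linear parts vanish on a subspace $X$ of codimension at most $N$, and $V$ remains stable at $d^0\pm y$ for every $y\in X$.

For $i\ge1$ and $i+2\le j\le n-1$, the linear form
$$G_{ij}(d)=d_{ij}+d_{i+1,j+1}-d_{i,i+1}-d_{j,j+1}$$
is the change in length caused by a 2-exchange. It is zero at $d^0$ and nonnegative at $d^0\pm y$ for small $y\in X$, so it vanishes on $X$.

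These $\binom{n-2}2$ forms are linearly independent. Indeed, in a nontrivial combination take a term with $i$ maximal. Its variable $d_{i+1,j+1}$ occurs in no other term. So the codimension of $X$ is at least $\binom{n-2}2$.

(ii) Associate with $\pi$ the set
$$S_\pi=\{(i,\pi(2i-1),\pi(2i)):1\le i\le m\}.$$
A set of $t\le m$ triples lies in at most an $(n-2t)!/n!\le(\mathrm e/n)^{2t}$ fraction of these sets, so the family is $(8/n^2)$-spread. The indicator of $(i,x,y)\in S_\pi$ is the cost of the instance whose only nonzero data are $f_{2i-1,2i}=d_{xy}=1$. Hence $\chi_{S_\pi}=Q(V_\pi)$ for a quadratic map $Q$. Lemma 2 with $t=m$, $\lambda=1/m$ and $\beta=1$ gives $48(N+2m)^2\ge n^2m^2$. □

### 4.5. Comparison with earlier formulations

Table 1 compares $\mathcal N^*$ with the formulations discussed in the introduction.

**Table 1.** Sizes of formulations for $n$ cities

| Formulation | Neurons | Degree of the energy |
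|---|---|---|
| City–position grid [10,11,18] | $n^2$ | 2 |
| Domain walls [3,5] | $n(n-1)$ | 2 |
| Binary labels [8] | $n\lceil\log_2n\rceil$ | $2\lceil\log_2n\rceil$ |
| Switching networks, Hamiltonian cycles with $m$ arcs [7] | $O(m\log^2n)$ | 2 |
| $\mathcal N^*$ | $(2+o(1))n^{3/2}$ | 2 |

The constants have not been optimized, and the bound (4) falls below $n^2$ only at about 2500 cities.

The lower bounds differ in kind from those of Bruck and Goodman [4]. Their results rest on complexity assumptions and exclude polynomial-size networks all of whose stable states solve a hard problem. Theorems 3–5 are unconditional and concern the representation of the problem.

## 5. Conclusion

A WTA-type network can represent every $n$-city TSP exactly with $(2+o(1))n^{3/2}$ neurons, with no invalid stable states and with convergence in one suitably ordered iteration. The exponent $3/2$ is optimal in each of the models of Theorems 3–5. For fixed codes on uncorrelated random instances, the fraction of the variance that can be explained has been determined up to a constant factor for all $N\ge8\lceil\sqrt n\rceil$.

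These results concern size and validity. No claim is made about the quality of the tours that $\mathcal N^*$ finds, and no simulations have been run. One case also lies outside all three lower bounds: distances of bounded precision, with unrestricted computation of the weights and auxiliary states that depend on the instance. Whether $n^{3/2}$ neurons are still needed there to represent all tour lengths remains open.
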